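# Fractional inertia and the optimal rate for monotone variational inequality and fixed point problems under relative errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study monotone Lipschitz variational inequalities and nonexpansive fixed point problems in Hilbert space when every evaluation carries an adversarial error of at most $\xi$ times the current residual, with $\xi<1$ fixed. Put $\alpha_\xi=\frac2\pi\arccos\xi$. We give an algorithm with fractional inertia whose best residual in $N$ evaluations is $O(N^{-\alpha_\xi})$ up to logarithmic factors, when $N$ and $\xi$ are known. In infinite dimensions, no deterministic algorithm has a better exponent. We also show that, for $\xi>0$, a span method that restarts after at most $m$ evaluations can be held forever at a residual of order $m^{-\alpha_\xi}$, up to a logarithmic factor. This holds for all self-adaptive stepsizes and inertial parameters, of either sign, and it covers alternated inertial methods with a bounded number of evaluations per iteration.

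**Keywords:** fixed point; variational inequality; alternated inertia; fractional inertia; relative error; oracle complexity

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65K15, 90C60

## 1. Introduction

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$. The variational inequality problem (VIP) for an operator $A$ asks for $x^*\in D$ with $\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in D$. The fixed point problem for a mapping $T$ asks for $x^*=Tx^*$. Most algorithms for the VIP are built from the projection step

$$s=P_D(h-\tau Ah).\tag{1.1}$$

Repeating (1.1) can diverge when $A$ is only monotone. Korpelevich [1] corrected it with a second evaluation of $A$, and Censor et al. [2] replaced the second projection by a projection onto a half-space. Thong and Hieu [3] added inertia and a fixed point step, and chose $\tau$ by the test

$$\tau\|Ah-As\|\le\mu\|h-s\|,\qquad \mu\in(0,1).\tag{1.2}$$

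Wang et al. [4] weakened this test and used the alternated inertia of [5, 6],

$$h_n=\begin{cases}x_n,&n\text{ even},\\ x_n+\varpi(x_n-x_{n-1}),&n\text{ odd}.\end{cases}\tag{1.3}$$

They studied weak convergence for uniformly continuous pseudo-monotone operators and reported a gain in speed in experiments.

Two features of that algorithm lead to our questions. First, its line search controls a relative error. Suppose that $A$ is monotone, and let $J=(I+\tau(A+N_D))^{-1}$, where $N_D$ is the normal cone. Then (1.1) reads $s=J(h+\tau(As-Ah))$, so (1.2) gives

$$\|s-Jh\|\le\mu\|h-s\|.\tag{1.4}$$

Second, (1.3) discards all earlier directions at every even iteration. How fast can inertia make a method whose steps are only known to satisfy (1.4)? What is lost by discarding the past?

Condition (1.4) is Rockafellar's relative error criterion [7], and his theory requires summable tolerances. Solodov and Svaiter [8] allow a constant tolerance, but their method uses an exact point of the graph of the operator, which (1.4) alone does not supply. With exact evaluations, Halpern's iteration has the optimal residual rate $O(1/N)$ [9–11], but any positive relative error can make it diverge (Example 4.1). Relative errors under strong convexity or strong monotonicity are studied in [12, 13]. We know of no earlier dimension-free residual bound for general monotone problems under (1.4) alone with a constant tolerance.

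On the second question, lower bounds are known for methods with stationary coefficients [14] and for gradient descent with predetermined nonnegative steps [15]. They do not cover self-adaptive steps of either sign, and negative steps are known to help on bilinear problems [16].

We answer both questions, up to logarithmic factors, for a firmly nonexpansive $J$ evaluated with relative error $\xi<1$. The answer depends on

$$\alpha_\xi=\frac2\pi\arccos\xi .$$

Let $R$ bound the initial distance to a fixed point. The constants below depend only on $\xi$.

1. For given $N$ and $\xi$, Algorithm 1 finds in $N$ evaluations a point with $\|h-Jh\|=O(RN^{-\alpha_\xi}\ln^2N)$ (Theorem 3.1). It can be run with $O(\ln^2N)$ stored vectors.
2. If $\dim H=\infty$, every deterministic algorithm has worst-case residual at least $cRN^{-\alpha_\xi}$ (Theorem 3.2).
3. If $\dim H=\infty$ and $\xi>0$, a span method that restarts after at most $m$ evaluations can be held forever at a residual of at least $cRm^{-\alpha_\xi}/\ln^2(m+2)$ (Theorem 3.3).

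Several of our tools are borrowed. The weights are tempered Grünwald–Letnikov weights [17]. The use of a fractional integrator to keep a constant phase margin goes back to Bode [18]. The upper bound uses a symmetric, exponentially weighted Zames–Falb multiplier [19, 20] and the continuation argument of Megretski and Rantzer [21]. The lower bounds use Szegő's Markov inequality at a corner [22] and Nemirovsky's resisting oracle [23]. The storage reduction follows the sum-of-exponentials technique of [24]. We prove the versions that we need.

Section 2 fixes the model. Section 3 presents the algorithm and proves the upper and lower bounds. Section 4 gives examples, including the algorithm of [4].

## 2. Preliminaries

**Definition 2.1.** *A mapping $J:H\to H$ is firmly nonexpansive if its residual $F=I-J$ satisfies*

$$\langle Fx-Fy,\,Jx-Jy\rangle\ge0\qquad\forall x,y\in H.\tag{2.1}$$

Both $J$ and $F$ are then nonexpansive. The next lemma puts each of our two problems in this form.

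**Lemma 2.1.** [25, 26]

(1) *$T:H\to H$ is nonexpansive if and only if $J=(I+T)/2$ is firmly nonexpansive.*

(2) *Let $A:D\to H$ be monotone and continuous, and let $\tau>0$. Then $J=(I+\tau(A+N_D))^{-1}$ is firmly nonexpansive on $H$, its fixed points are the solutions of the VIP, and $Jh=P_D(h-\tau AJh)$.*

**Definition 2.2.** *Let $0\le\xi<1$ and $\sigma\ge0$. A $(\xi,\sigma)$-oracle for $J$ answers a query $h$ with a point $s$ such that*

$$\|s-Jh\|\le\xi\|Fh\|+\sigma.\tag{2.2}$$

*The answer may depend on the whole history. We call $g=h-s$ the computed residual.*

Expanding squares shows that

$$\|g-Fh\|\le\xi\|g\|\iff\|(1-\xi^2)g-Fh\|\le\xi\|Fh\|.$$

Thus (1.4) with $\mu=\xi$ and (2.2) with $\sigma=0$ give the same information, after rescaling $g$.

**Definition 2.3.** *A method is $m$-restarted if it works in cycles of the following form. Cycle $k$ starts at $x_k$, makes $l\le m$ queries $y_1,\dots,y_l$ with computed residuals $g_1,\dots,g_l$, and ends at $x_{k+1}$, where*

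$$y_i\in x_k+\operatorname{span}\{g_1,\dots,g_{i-1}\},\qquad x_{k+1}\in x_k+\operatorname{span}\{g_1,\dots,g_l\}.$$

*The coefficients are arbitrary real numbers. They may be random and may depend on the whole history.*

**Lemma 2.2.** *For $0<\alpha<1$ and $|w|<1$,*

$$1-(1-w)^\alpha=\sum_{k\ge1}c_k(\alpha)w^k,\qquad(1-w)^{-\alpha}=\sum_{k\ge0}a_kw^k,$$

*where $c_k(\alpha)>0$, $\sum_kc_k(\alpha)=1$, and $1=a_0>a_1>\dots>0$.*

This follows from $c_1=\alpha$, $c_{k+1}=\frac{k-\alpha}{k+1}c_k$ and $a_{k+1}=\frac{k+\alpha}{k+1}a_k$, and from letting $w\uparrow1$.

Sequences indexed by $n\ge0$ are extended by zero to $\mathbb Z$. Let $\psi(w)=\sum_{j\in\mathbb Z}\psi_jw^j$ have real, absolutely summable coefficients. The operator with symbol $\psi$ acts on $\ell^2=\ell^2(\mathbb Z;H)$ by $(\Psi v)_n=\sum_j\psi_jv_{n-j}$. Parseval's identity gives the following bounds.

**Lemma 2.3.** *We have $\|\Psi\|\le\max_{|w|=1}|\psi(w)|$ and $\langle v,\Psi v\rangle\ge\min_{|w|=1}\operatorname{Re}\psi(w)\,\|v\|^2$.*

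## 3. Main results

For the upper bound we make the following assumptions.

**Assumption 3.1.**

(a) *$J$ is firmly nonexpansive and has a fixed point $x^*$ with $\|x_0-x^*\|\le R$.*

(b) *$J$ is evaluated by a $(\xi,\sigma)$-oracle.*

(c) *$\alpha,q\in(0,1)$ and $\delta:=\cos(\pi\alpha/2)-\xi>0$.*

---

**Algorithm 1** (fractional inertia)

**Initialization:** Choose $x_0$, $\alpha$ and $q$. Put $b_k=q^{2k}c_k(\alpha)$ and $n=0$.

**Step 1.** Form
$$h_n=x_0+\sum_{k=1}^nb_k(s_{n-k}-x_0).$$

**Step 2.** Query $h_n$ and receive $s_n$. Increase $n$ by one and return to Step 1.

---

Each $h_n$ is a convex combination of $x_0,s_0,\dots,s_{n-1}$. Summation by parts writes it as $s_{n-1}$ minus a positive combination of all earlier increments. The inertia is therefore negative and has a long memory.

We first rescale the problem. Put $\beta=(1-q^2)^\alpha$. By the contraction principle there is a point $\bar h$ with $\bar h=\beta x_0+(1-\beta)J\bar h$. Its residual is $\bar g:=F\bar h=\beta(x_0-J\bar h)$. Applying (2.1) to $\bar h$ and $x^*$ gives $\langle x_0-J\bar h,J\bar h-x^*\rangle\ge0$, so $\|x_0-J\bar h\|\le R$. Hence

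$$\|\bar g\|\le\beta R,\qquad x_0-\bar h=(\beta^{-1}-1)\bar g=\sum_{k\ge1}a_kq^{2k}\,\bar g.\tag{3.1}$$

Define

$$\Phi_n(u)=q^{-n}\big(F(\bar h+q^nu)-\bar g\big),$$

and note that $\|\Phi_n(u)\|\le\|u\|$. Let $G$ and $M$ be the operators with symbols

$$G(w)=(1-qw)^{-\alpha}-1,\qquad M(w)=|1-qw|^\alpha\qquad(|w|=1).$$

The entry $(Gv)_n$ depends only on the $v_j$ with $j<n$.

**Lemma 3.1.** *If $u\in\ell^2$ and $v_n=\Phi_n(u_n)$ for all $n$, then $\langle v,M(u-v)\rangle\ge0$.*

*Proof.* Put $p=u-v$ and $y_n=\bar h+q^nu_n$. Then $q^nv_n=Fy_n-F\bar h$ and $q^np_n=Jy_n-J\bar h$. Apply (2.1) to $y_i,y_j$ and divide by $q^{i+j}$ to get

$$\langle v_i,p_j\rangle+\langle v_j,p_i\rangle\le q^{i-j}\langle v_i,p_i\rangle+q^{j-i}\langle v_j,p_j\rangle.\tag{3.2}$$

Let $Z$ have symbol $Z(w)=(w+w^{-1})/(q+q^{-1})$. For $k\ge1$ write $Z(w)^k=\sum_j\lambda_jw^j$. This sum is finite, $\lambda_j=\lambda_{-j}\ge0$, and $\sum_j\lambda_jq^j=Z(q)^k=1$. Multiplying (3.2) by $\lambda_{i-j}/2$ and summing over $i,j$ gives

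$$\langle v,Z^kp\rangle\le\langle v,p\rangle.\tag{3.3}$$

On the unit circle, $|Z(w)|<1$ and $|1-qw|^2=(1+q^2)(1-Z(w))$. By Lemma 2.2,

$$M=(1+q^2)^{\alpha/2}\sum_{k\ge1}c_k(\alpha/2)\,(I-Z^k),$$

with convergence in operator norm. The claim follows from (3.3). □

**Lemma 3.2.** *Let $E_n$ be linear operators on $H$ with $\|E_n\|\le\xi$, and put $(Ev)_n=E_nv_n$. Let $f,d\in\ell^2$ be supported on $n\ge0$. Define $u_n,v_n$ recursively for $n\ge0$ by*

$$u=f-G(v+Ev+d),\qquad v_n=\Phi_n(u_n).\tag{3.4}$$

*Then $v\in\ell^2$ and $\delta\|v\|\le2\|f\|+\|d\|$.*

*Proof.* For $t\in[0,1]$, let $(S_t)$ denote (3.4) with $tG$ in place of $G$.

Suppose first that the solution of $(S_t)$ has $v\in\ell^2$. Then $u\in\ell^2$, and

$$u-v=f-(1-t)v-t(I+G)v-tG(Ev+d).$$

Lemma 3.1 gives

$$(1-t)\langle v,Mv\rangle+t\langle v,M(I+G)v\rangle\le\langle v,Mf\rangle-t\langle v,MG(Ev+d)\rangle.\tag{3.5}$$

On the unit circle the three symbols satisfy

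$$(1-q)^\alpha\le M(w)\le2,$$

$$\operatorname{Re}\big[M(w)(1+G(w))\big]=\cos\big(\alpha\arg(1-qw)\big)\ge\cos(\pi\alpha/2),$$

$$|M(w)G(w)|=|1-(1-qw)^\alpha|\le\sum_{k\ge1}c_k(\alpha)=1.$$

The second line uses $\operatorname{Re}(1-qw)>0$. By Lemma 2.3 and (3.5),

$$\big[(1-t)(1-q)^\alpha+t\delta\big]\,\|v\|\le2\|f\|+\|d\|.\tag{3.6}$$

It remains to show that $v\in\ell^2$ when $t=1$. For this we may absorb $Gd$ into $f$ and take $d=0$. Call $t$ *good* if the solution of $(S_t)$ has $v\in\ell^2$ for every $f\in\ell^2$ supported on $n\ge0$. Clearly $0$ is good.

Put $c=\min\{(1-q)^\alpha,\delta\}$, and let $\Pi_n$ set all entries after the $n$th to zero. If $t$ is good, then applying (3.6) to the input $\Pi_nf$ gives

$$\|\Pi_nv\|\le\frac2c\|\Pi_nf\|$$

for every input $f$, square summable or not. A solution of $(S_{t'})$ with input $f\in\ell^2$ solves $(S_t)$ with input $f-(t'-t)G(v+Ev)$. Therefore

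$$\|\Pi_nv\|\le\frac2c\Big(\|f\|+2|t'-t|\,\|G\|\,\|\Pi_nv\|\Big).$$

If $|t'-t|\le c/(8\|G\|)$, this bounds $\|\Pi_nv\|$ uniformly in $n$, so $t'$ is good. Finitely many such steps reach $t=1$. □

**Theorem 3.1.** *Under Assumption 3.1, Algorithm 1 has the following properties.*

(a) *For $N\ge1$ and $W=\sum_{n<N}q^{-2n}$,*

$$\min_{n<N}\|Fh_n\|\le\Big(\frac1W\sum_{n<N}q^{-2n}\|Fh_n\|^2\Big)^{1/2}\le\frac{\big((1-q^2)^\alpha+2q^{N-1}\big)R+\sigma}{\cos(\pi\alpha/2)-\xi}.\tag{3.7}$$

(b) *Let $N\ge3$, put $\Lambda=\ln N/(1-\xi)$, and choose*

$$\alpha=\alpha_\xi\Big(1-\frac1{\ln N}\Big),\qquad q=N^{-1/(N-1)}.\tag{3.8}$$

*Then Assumption 3.1(c) holds and*

$$\min_{n<N}\|Fh_n\|\le\Lambda\Big[14R\Big(\frac{\ln N}N\Big)^{\alpha_\xi}+\sigma\Big].\tag{3.9}$$

(c) *If $\hat n$ minimizes the observable quantity $\|h_n-s_n\|$ over $n<N$, then*

$$(1-\xi)\|Fh_{\hat n}\|\le(1+\xi)\min_{n<N}\|Fh_n\|+2\sigma.$$

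*Proof.* (a) Put $g_n=h_n-s_n$. We have $\sum_kb_kw^k=1-(1-q^2w)^\alpha$. Substituting $s_n=h_n-g_n$ in Step 1 and comparing formal power series gives

$$h_n=x_0-\sum_{k=1}^na_kq^{2k}g_{n-k}.\tag{3.10}$$

For $0\le n<N$ set

$$u_n=q^{-n}(h_n-\bar h),\qquad v_n=q^{-n}(Fh_n-\bar g),$$

$$e_n=q^{-n}(g_n-Fh_n),\qquad f_n=q^{-n}\sum_{k>n}a_kq^{2k}\,\bar g.$$

Then $v_n=\Phi_n(u_n)$. By (3.1) and (3.10), $u_n=f_n-(G(v+e))_n$.

By (2.2) and (3.1), $\|e_n\|\le\xi\|v_n\|+q^{-n}(\xi\beta R+\sigma)$. We can therefore write $e_n=E_nv_n+d_n$, where $E_n$ has rank at most one,

$$\|E_n\|\le\xi,\qquad\|d_n\|\le q^{-n}(\xi\beta R+\sigma).$$

Since $a_k$ decreases,

$$\|f_n\|\le q^n\sum_{j\ge1}a_jq^{2j}\|\bar g\|\le q^nR.$$

Set $f_n$, $d_n$ and $E_n$ equal to zero for $n\ge N$. Then

$$\|f\|\le Rq^{N-1}\sqrt W,\qquad\|d\|\le(\xi\beta R+\sigma)\sqrt W.$$

The solution of (3.4) agrees with our $u_n,v_n$ for $n<N$. By Lemma 3.2 and the triangle inequality, the middle term of (3.7) is at most

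$$\|\bar g\|+\frac{\|v\|}{\sqrt W}\le\beta R+\frac{2q^{N-1}R+\xi\beta R+\sigma}{\delta}.$$

As $\delta+\xi\le1$, this proves (3.7).

(b) The cosine is concave on $[0,\pi/2]$, so

$$\cos\frac{\pi\alpha}2\ge\Big(1-\frac1{\ln N}\Big)\xi+\frac1{\ln N}.$$

Thus $\delta\ge1/\Lambda$. Also $q^{N-1}=1/N$ and $1-q^2\le2\ln N/(N-1)\le3\ln N/N$. Hence

$$(1-q^2)^\alpha+2q^{N-1}\le5\Big(\frac{\ln N}N\Big)^\alpha\le5e\Big(\frac{\ln N}N\Big)^{\alpha_\xi}\le14\Big(\frac{\ln N}N\Big)^{\alpha_\xi}.\tag{3.11}$$

Now apply (a).

(c) By (2.2), $(1-\xi)\|Fh_n\|-\sigma\le\|g_n\|\le(1+\xi)\|Fh_n\|+\sigma$ for every $n$. Combine this with the choice of $\hat n$. □

By Lemma 2.1(1), Theorem 3.1 applies to a nonexpansive $T$ evaluated with error at most $\xi\|h-Th\|$. For the VIP we use the residual

$$r_\tau(h)=\tau^{-1}\|h-P_D(h-\tau Ah)\|,$$

which equals $\|Ah\|$ when $D=H$. The next result uses one evaluation and one projection per iteration.

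**Corollary 3.1.** *Let $A:D\to H$ be monotone and continuous, with*

$$\|Ax-Ay\|\le L\|x-y\|+\sigma\qquad\forall x,y\in D,\tag{3.12}$$

*where $L>0$ and $\sigma\ge0$. Suppose that the VIP has a solution within distance $R$ of $x_0\in D$. For $N\ge3$ and $0\le\xi<1$, run Algorithm 1 with the parameters (3.8), $\tau=1/(4L\Lambda)$ and*

$$s_n=P_D(h_n-\tau\tilde A_n),\qquad\text{where}\quad\|\tilde A_n-Ah_n\|\le\xi\,r_\tau(h_n).$$

*Then all $h_n$ lie in $D$, and*

$$\min_{n<N}r_\tau(h_n)\le140\Lambda^2LR\Big(\frac{\ln N}N\Big)^{\alpha_\xi}+6\Lambda\sigma.$$

*Proof.* The $h_n$ are convex combinations of points of $D$. Let $J$ be as in Lemma 2.1(2). For $h\in D$, that lemma and (3.12) give

$$\|P_D(h-\tau Ah)-Jh\|\le\tau L\|Fh\|+\tau\sigma.$$

Consequently,

$$\tau r_\tau(h_n)\le(1+\tau L)\|Fh_n\|+\tau\sigma,\qquad\|s_n-Jh_n\|\le(\xi+2\tau L)\|Fh_n\|+2\tau\sigma.\tag{3.13}$$

Apply Theorem 3.1(a) with error levels $\xi+2\tau L$ and $2\tau\sigma$. The denominator in (3.7) is at least $1/\Lambda-2\tau L=1/(2\Lambda)$. By (3.11),

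$$\min_{n<N}\|Fh_n\|\le28\Lambda R\Big(\frac{\ln N}N\Big)^{\alpha_\xi}+4\Lambda\tau\sigma.$$

Insert this in the first inequality of (3.13) and use $\tau L\le1/4$. □

A uniformly continuous operator on a convex set satisfies (3.12) for every $\sigma>0$, with $L$ depending on $\sigma$. The corollary therefore covers non-Lipschitz operators too.

Step 1 uses the whole history, but the history need not be stored.

**Proposition 3.1.** *In Theorem 3.1(b) with $\sigma=0$, the weights can be modified so that the algorithm stores $O(\ln^2(\Lambda N))$ vectors and (3.9) holds with $16$ in place of $14$.*

*Proof.* The beta integral gives

$$c_k(\alpha)=\int_0^1t^{k-1}\,d\nu(t),\qquad d\nu=\frac{\sin\pi\alpha}\pi\Big(\frac{1-t}t\Big)^\alpha dt,$$

and $\nu$ has mass $\alpha<1$. Put $r=\lceil\log_2(24\Lambda N^5)\rceil$. Discard $[1-2^{-r},1]$, whose mass is at most $2^{-r}$. On each interval $[1-2^{-j},1-2^{-j-1}]$ with $0\le j<r$, use the $r$-point Gauss rule for $\nu$.

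The disc about the midpoint of such an interval, with radius three times its half-length, lies in the unit disc. Thus $t^{k-1}$ differs on the interval from its Taylor polynomial of degree $2r-1$ by at most $\frac32 9^{-r}$. We obtain $r^2$ nodes $t_i$ and positive weights $\lambda_i$ with

$$\Big|c_k(\alpha)-\sum_i\lambda_it_i^{k-1}\Big|\le3\cdot9^{-r}+2^{-r}\le2^{1-r}\qquad(k\ge1).$$

The modified algorithm queries $\hat h_n=x_0+\sum_i\lambda_iz_{i,n}$, where

$$z_{i,0}=0,\qquad z_{i,n+1}=q^2(t_iz_{i,n}+s_n-x_0).$$

Let $h_n$ be given by Step 1 with the same answers $s_j$. Put $S=\max_{n<N}\|s_n-x_0\|$ and $\sigma'=S/(6\Lambda N^4)$. For $n<N$ we have $\|\hat h_n-h_n\|\le N2^{1-r}S\le\sigma'/2$. Hence $s_n$ is a valid $(\xi,\sigma')$-answer at $h_n$.

The right side of (3.7) is then at most $B=\Lambda(2R+\sigma')$. Since $W\le N^3$, we get $\|Fh_n\|\le N^{3/2}B$ and $\|h_n-s_n\|\le3N^{3/2}B$. By (3.10), $S\le3N^{5/2}B$. This says $\sigma'\le\frac12N^{-3/2}(2R+\sigma')$, so $\sigma'\le2RN^{-3/2}$.

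The bound on $\min_n\|F\hat h_n\|$ therefore exceeds the original one by at most

$$\Lambda\sigma'+\sigma'/2\le3\Lambda RN^{-3/2}\le2\Lambda R(\ln N/N)^{\alpha_\xi}.\qquad\square$$

We turn to the lower bounds. Both use the following pair of operators.

**Lemma 3.3.** *Let $0\le\xi<1$ and $n\ge1$. There are a finite-dimensional real Hilbert space $X$, linear operators $K,\tilde K$ on $X$, and a unit vector $\chi\in X$ such that, for all $x\in X$,*

$$\langle Kx,x\rangle\ge\|Kx\|^2,\qquad\|\tilde Kx-Kx\|\le\xi\|Kx\|,\qquad\|\tilde Kx\|\le\|Kx\|,\tag{3.14}$$

*and every polynomial $P$ of degree at most $n$ satisfies*

$$|P'(0)|\le\frac{11\,n^{\alpha_\xi}}{1-\xi^2}\,\|P(\tilde K)\chi\|.\tag{3.15}$$

*Proof.* Put $\varphi=\arcsin\xi$ and $\omega=e^{i\varphi}\cos\varphi$. Then $|\omega-1|=\xi$ and $|\omega|\le1$. Let

$$\mathbb B=\{z\in\mathbb C:\operatorname{Re}z\ge|z|^2\},\qquad\Omega=\omega\mathbb B\cup\bar\omega\mathbb B.$$

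For $z\ne0$ put $\eta=1-(1-\xi^2)/z$. Then

$$z\in\omega\mathbb B\iff\operatorname{Re}(\omega/z)\ge1\iff\operatorname{Re}(e^{i\varphi}\eta)\le0,$$

and the same holds for $\bar\omega$ with $-\varphi$. So $z\mapsto\eta$ maps the complement of $\Omega$ in the Riemann sphere onto the sector

$$|\arg\eta|<\frac\pi2-\varphi=\frac{\pi\alpha_\xi}2,$$

and it sends $\infty$ to $1$. On this complement the function

$$\Theta(z)=\frac{\eta^{1/\alpha_\xi}+1}{\eta^{1/\alpha_\xi}-1}$$

has modulus greater than one, and its only pole is a simple pole at $\infty$. The maximum principle for $P/\Theta^n$ gives $|P(z)|\le|\Theta(z)|^n\max_\Omega|P|$ for $z\notin\Omega$.

Choose $\rho$ by $(1-\xi^2)/\rho=1+(2n+1)^{\alpha_\xi}$. If $|z|=\rho$ and $z\notin\Omega$, then $|\eta|^{1/\alpha_\xi}\ge2n+1$, so $|\Theta(z)|\le1+1/n$. Hence $|P|\le e\max_\Omega|P|$ on the whole circle $|z|=\rho$. Cauchy's estimate gives

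$$|P'(0)|\le\frac e\rho\max_\Omega|P|\le\Gamma\max_\Omega|P|,\qquad\Gamma=\frac{11\,n^{\alpha_\xi}}{1-\xi^2}.$$

Give the complex polynomials of degree at most $n$ the norm $\max_\Omega|P|$. The dual unit ball is the convex hull of the unimodular multiples of evaluations at points of $\Omega$. There are therefore finitely many $z_j\in\Omega$, unimodular numbers $\lambda_j$, and weights $\nu_j\ge0$ with sum one, such that

$$P'(0)=\Gamma\sum_j\nu_j\lambda_jP(z_j)$$

for all these polynomials.

Write $z_j=\omega_jz_j'$ with $\omega_j\in\{\omega,\bar\omega\}$ and $z_j'\in\mathbb B$. Let $X$ be the complex coordinate space indexed by $j$, viewed as a real space. Put

$$K=\operatorname{diag}(z_j'),\qquad\tilde K=\operatorname{diag}(z_j),\qquad\chi=(\sqrt{\nu_j})_j.$$

Then (3.14) holds coordinatewise, and (3.15) follows from the Cauchy–Schwarz inequality. □

**Theorem 3.2.** *Let $\dim H=\infty$, $0\le\xi<1$ and $R>0$. Consider any deterministic algorithm that starts at $x_0$, makes $N$ queries and outputs $\hat x$. There are an affine firmly nonexpansive $J$, with a fixed point at distance $R$ from $x_0$, and a $(\xi,0)$-oracle for $J$ such that*

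$$\|\hat x-J\hat x\|\ge\frac{(1-\xi^2)R}{11\,(N+1)^{\alpha_\xi}}.$$

*Proof.* Translate so that $x_0=0$, and apply Lemma 3.3 with $n=N+1$. For a linear isometry $U:X\to H$, define the true and computed residuals by

$$Fy=UK(U^*y-R\chi),\qquad g(y)=U\tilde K(U^*y-R\chi).$$

By (3.14), $J=I-F$ is firmly nonexpansive and $y\mapsto y-g(y)$ is a $(\xi,0)$-oracle for it. The point $RU\chi$ is fixed by $J$.

We construct $U$ during the run. Let $y_1,\dots,y_N$ be the queries and put $y_{N+1}=\hat x$. Define nested real subspaces by

$$X_0=\{0\},\qquad X_k=\operatorname{span}\{\tilde K\chi,\dots,\tilde K^k\chi\}\quad(1\le k\le N),\qquad X_{N+1}=X.$$

When $y_k$ is announced, $U$ has been defined on $X_{k-1}$. Extend it isometrically to $X_k$ so that $U(X_k\ominus X_{k-1})$ is orthogonal to $y_1,\dots,y_k$. This is possible because $\dim H=\infty$.

The final $U$ satisfies $U^*y_k\in X_{k-1}$, and this vector depends only on the restriction of $U$ to $X_{k-1}$. For $k\le N$ it follows that $\tilde K(U^*y_k-R\chi)\in X_k$. So $g(y_k)$ is already determined when it must be returned, and the run is consistent with the final $U$.

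Since $U^*\hat x\in X_N$, we have $\tilde K(R\chi-U^*\hat x)=R\,P(\tilde K)\chi$ for a polynomial $P$ of degree at most $N+1$ with $P'(0)=1$. By (3.14), $\|F\hat x\|\ge R\|P(\tilde K)\chi\|$. Now use (3.15). □

The operator $A=LF$ is monotone and $L$-Lipschitz. Hence the exponent in Corollary 3.1 is also optimal, already for $D=H$ and $\sigma=0$.

**Theorem 3.3.** *Let $\dim H=\infty$, $0<\xi<1$, $m\ge1$ and $R>0$. There are a linear firmly nonexpansive $J$ and a point $x_0$ with $\|x_0\|=R$ that have the following property. For every $m$-restarted method started at $x_0$, there is a $(\xi,0)$-oracle under which every query and every cycle endpoint $y$, over the whole infinite run, satisfies*

$$\|y-Jy\|\ge\frac{\xi^2(1-\xi^2)^2}{480\ln^2(m+2)}\cdot\frac R{m^{\alpha_\xi}}.\tag{3.16}$$

*Proof.* Put $\ell=\ln(m+2)>1$ and $\varphi=\arcsin\xi$, and define

$$\xi_1=\sin\big((1-1/\ell)\varphi\big),\qquad\varepsilon=\frac{\xi\sqrt{1-\xi^2}}{4\ell},\qquad\Gamma=\frac{30\,m^{\alpha_\xi}}{1-\xi^2},\qquad\theta=\frac{\varepsilon^2}\Gamma.$$

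The right side of (3.16) equals $\theta R$. The mean value theorem gives $\xi-\xi_1\ge\varphi\cos\varphi/\ell\ge4\varepsilon$.

Take $X,K,\tilde K,\chi$ from Lemma 3.3 with $\xi_1$ and $n=m$. Since $\alpha_{\xi_1}\le\alpha_\xi+1/\ell$, $m^{1/\ell}\le e$ and $11e<30$,

$$|P'(0)|\le\Gamma\|P(\tilde K)\chi\|\qquad(\deg P\le m).\tag{3.17}$$

Identify a closed subspace of $H$ with $\mathbb C\oplus X^{(0)}\oplus X^{(1)}\oplus\cdots$, where each $X^{(k)}$ is a copy of $X$. Let $F$ act on $\mathbb C$ as multiplication by

$$z_0=\theta\big(\theta+i\sqrt{1-\theta^2}\big),$$

on each copy of $X$ as $K$, and on the orthogonal complement as zero. We have $|z_0|=\theta$, $\operatorname{Re}z_0=\theta^2$ and $|z_0-i\theta|\le2\theta^2$. In particular, $J=I-F$ is firmly nonexpansive. Let $x_0=(R,0,0,\dots)$.

We maintain two properties at the start of cycle $k$: the $\mathbb C$-component $u$ of $x_k$ has $|u|\ge R$, and the components of $x_k$ in $X^{(j)}$ vanish for $j\ge k$. Put $\zeta=\varepsilon\theta|u|$. During this cycle, the oracle returns at a query $y$ the computed residual whose components are:

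- $i\theta u$ in $\mathbb C$;
- $\tilde Kv+\zeta\chi$ in $X^{(k)}$, where $v$ is the component of $y$ there;
- the components of $Fy$ everywhere else.

We check that these answers satisfy (2.2). Write the $j$th query of the cycle as $y=x_k-\sum_{l<j}\gamma_lg_l$, and put $t=\sum_{l<j}\gamma_l$. The $\mathbb C$-component of $y$ is $u(1-i\theta t)$. Since $t$ is real,

$$\|Fy\|\ge\theta|u|\ge\theta R.\tag{3.18}$$

By induction on $l$, the $X^{(k)}$-component of $g_l$ is $\zeta P_l(\tilde K)\chi$, where $P_l(0)=1$ and $\deg P_l\le l-1$. Indeed, with $Q=\sum_{l<j}\gamma_lP_l$ we have $v=-\zeta Q(\tilde K)\chi$, so $P_j(z)=1-zQ(z)$. The polynomial $zQ(z)$ has derivative $t$ at zero. By (3.14) and (3.17),

$$\|Fy\|\ge\|Kv\|\ge\|\tilde Kv\|\ge\zeta|t|/\Gamma.\tag{3.19}$$

By (3.18), the error in $X^{(k)}$ is at most

$$\xi_1\|Kv\|+\zeta\le(\xi_1+\varepsilon)\|Fy\|.$$

By (3.18) and (3.19), the error in $\mathbb C$ is

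$$|i\theta u-z_0u(1-i\theta t)|\le2\theta^2|u|+\theta^2|t||u|\le\Big(2\theta+\frac{\theta\Gamma}\varepsilon\Big)\|Fy\|\le3\varepsilon\|Fy\|.$$

The total error is at most $(\xi_1+4\varepsilon)\|Fy\|\le\xi\|Fy\|$, as required.

The $\mathbb C$-component of $x_{k+1}$ also has the form $u(1-i\theta t)$ with $t$ real, so its modulus is at least $|u|$. No answer so far has a component in $X^{(j)}$ for $j>k$. Both properties therefore pass to the next cycle, and (3.18) holds at all queries and endpoints. □

Algorithm 1 run for $m$ evaluations is a single cycle in the sense of Definition 2.3. For fixed $\xi$, Theorem 3.1 thus shows that (3.16) is sharp up to logarithmic factors.

## 4. Examples

The examples below are analytic. No numerical experiments are reported.

**Example 4.1.** *A single Halpern anchor does not suffice.* Let $\xi>0$, $H=\mathbb C$ and $Fh=zh$, where $z$ lies on the boundary of $\mathbb B$, is close to $0$, and has $\operatorname{Im}z>0$. With $\omega$ as in Lemma 3.3, the oracle may return $s=\lambda h$, where $\lambda=1-\omega z$. Since $\operatorname{Re}(\omega z)<0$, we have $|\lambda|>1$. Halpern's iteration $h_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}s_n$ gives

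$$h_n=\frac{1+\lambda+\dots+\lambda^n}{n+1}\,x_0,$$

which diverges exponentially for $x_0\ne0$. Algorithm 1 satisfies (3.9) with the same oracle.

**Example 4.2.** *Alternated inertia.* Run the algorithm of [4] with $x_1=x_0$, $D=H$, $A=F$ and $T=J$, using computed residuals in every evaluation. By (1.3), the passage from $x_{2n}$ to $x_{2n+2}$ is a cycle in the sense of Definition 2.3.

Let $g_h$ be the computed value at $h$, kept fixed during the line search, and let $g_s$ be the value at the trial point $s=h-\tau g_h$. The test in [4] accepts $\tau$ when $\|g_s-g_h\|\le\mu\|g_h\|$. Since $F$ is nonexpansive,

$$\|g_s-g_h\|\le\Big((1+\xi)\tau+\frac{2\xi}{1-\xi}\Big)\|g_h\|.$$

For $0<\xi<\mu/(2+\mu)$, the number of trials is therefore bounded in terms of $\xi$ and the line search parameters, and Theorem 3.3 applies. So arbitrarily small relative errors can keep the residual away from zero, under any rule for choosing the inertial and relaxation parameters. The convergence theorem in [4] assumes exact evaluations and is not affected.

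**Example 4.3.** *Exact evaluations of a nonmonotone operator.* Let $A_0:H\to H$ be monotone and Lipschitz, with a zero. Let $Ax=(I+E(x))A_0x$, where the $E(x)$ are linear operators with $\|E(x)\|\le\xi<1$. No continuity of $E$ is assumed. When $E(x)$ is scalar, $A$ is pseudo-monotone.

An exact value of $A$ is a value of $A_0$ with relative error $\xi$. By Corollary 3.1, $\min_{n<N}\|Ah_n\|=O(N^{-\alpha_\xi}\ln^3N)$, although the algorithm never evaluates $A_0$. The exponent is $2/3$ for $\xi=1/2$, and it exceeds $1/2$ whenever $\xi<1/\sqrt2$.

**Example 4.4.** *Strongly monotone equations.* Let $D=H$, and let $A$ be $L$-Lipschitz and $\gamma$-strongly monotone, so that $\|h-x^*\|\le\|Ah\|/\gamma$. Fix any $\xi<1$. Run the method of Corollary 3.1, and start it again from the point with the smallest $\|\tilde A_n\|$. Each run halves the distance to $x^*$ once $N$ is of order $(L/\gamma)^{1/\alpha_\xi}$ times logarithmic factors. This gives linear convergence with an error tolerance that does not depend on $L/\gamma$.

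## 5. Conclusions

Under a fixed relative error $\xi<1$, the optimal dimension-free residual exponent of deterministic algorithms is $\frac2\pi\arccos\xi$. This holds for nonexpansive fixed point problems and for monotone Lipschitz variational inequalities. Fractional inertia attains the exponent at its best iterate, for a prescribed number of evaluations. For $\xi>0$, the worst-case accuracy of a restarted span method is determined, up to logarithmic factors, by the length of one cycle.

The exact logarithmic factors, the behavior of the last iterate, and the least number of stored vectors needed remain open. Theorem 3.3 requires $\xi>0$. It does not decide whether self-adaptive restarted methods can accelerate on nonlinear monotone problems with exact evaluations.

## References

1. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Matecon*, **12** (1976), 747–756.
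2. Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.*, **148** (2011), 318–335.
3. D. V. Thong, D. V. Hieu, Inertial subgradient extragradient algorithms with line-search process for solving variational inequality problems and fixed point problems, *Numer. Algor.*, **80** (2019), 1283–1307.
4. Y. Wang, C. Wu, Y. Shehu, B. Huang, Self adaptive alternated inertial algorithm for solving variational inequality and fixed point problems, *AIMS Mathematics*, **9** (2024), 9705–9720.
5. Z. Mu, Y. Peng, A note on the inertial proximal point method, *Stat. Optim. Inf. Comput.*, **3** (2015), 241–248.
6. F. Iutzeler, J. M. Hendrickx, A generic online acceleration scheme for optimization algorithms via relaxation and inertia, *Optim. Methods Softw.*, **34** (2019), 383–405.
7. R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, **14** (1976), 877–898.
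8. M. V. Solodov, B. F. Svaiter, A hybrid projection-proximal point algorithm, *J. Convex Anal.*, **6** (1999), 59–70.
9. F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.*, **15** (2021), 405–418.
10. J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, *Proc. COLT*, 2020.
11. J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proc. ICML*, 2022.
12. L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.*, **26** (2016), 57–95.
13. A. Vasin et al., On solving minimization and min-max problems by first-order methods with relative error in gradients, preprint, 2025.
14. N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, *Proc. COLT*, 2020.
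15. J. Ma, Y. Chen, A lower bound for stepsize-based acceleration of gradient descent, arXiv:2608.10418, 2026.
16. H. Shugart, J. M. Altschuler, Negative stepsizes make gradient-descent-ascent converge, preprint, 2025.
17. C. Lubich, Discretized fractional calculus, *SIAM J. Math. Anal.*, **17** (1986), 704–719.
18. H. W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, 1945.
19. G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control*, **6** (1968), 89–108.
20. R. A. Freeman, Noncausal Zames–Falb multipliers for tighter estimates of exponential convergence rates, *Proc. American Control Conference*, 2018.
21. A. Megretski, A. Rantzer, System analysis via integral quadratic constraints, *IEEE Trans. Automat. Control*, **42** (1997), 819–830.
22. G. Szegő, Über einen Satz von A. Markoff, *Math. Z.*, **23** (1925), 45–61.
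23. A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity*, **8** (1992), 153–175.
24. S. Jiang, J. Zhang, Q. Zhang, Z. Zhang, Fast evaluation of the Caputo fractional derivative and its applications to fractional diffusion equations, *Commun. Comput. Phys.*, **21** (2017), 650–678.
25. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
26. R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.*, **149** (1970), 75–88.
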